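# Limits of Robust Loss Functions for Boosting from the Zero Predictor

Claude

*Autonomous unpublished manuscript*

**Kanamori, Takenouchi, Eguchi, and Murata (2007) found the convex loss function that minimizes the influence of an outlier on one boosting step taken from the true predictor. They left open what happens when boosting starts elsewhere. We determine, up to constant factors in the exponent, the worst-case influence of an infinitesimal contamination on $M$ steps of exact greedy boosting started at zero. The worst case ranges over finite hypothesis classes and correctly specified distributions with a bounded true predictor, excluding degenerate runs such as those with ties. For logistic and contamination models, the influence is $\exp(\Theta(\sqrt M))$ under the losses of Adaboost, Logitboost, and eta-boost. Under their most B-robust transforms, the losses of Madaboost and robust eta-boost, it is $\exp(\Theta(M))$. Among convex losses for these models whose one-step sensitivity is within a factor $1+s$ of the optimum, $0\le s\le1$, the least attainable influence is $\exp(\Theta(\min\{M,\sqrt M/s\}))$. Allowing larger $s$ does not reduce the order of the exponent.**

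## 1 Introduction

Boosting minimizes a risk by coordinate descent (Friedman, Hastie, & Tibshirani, 2000), so its response to outliers depends on the loss function. Kanamori et al. (2007) studied this dependence through gross error sensitivity (Hampel, Ronchetti, Rousseeuw, & Stahel, 1986). Among the convex losses that estimate a given statistical model, they identified the most B-robust one. It is linear on misclassified examples. The resulting transformation turns the loss of Adaboost (Freund & Schapire, 1997) into that of Madaboost (Domingo & Watanabe, 2000), and it turns eta-boost (Takenouchi & Eguchi, 2004) into robust eta-boost.

Their optimality theorem concerns a single step that starts at the true predictor. In their section 4.2, they note that the influence of outliers from a distant initial predictor is not understood. In practice boosting starts at zero and takes many steps. We ask how far their theorem extends to that setting.

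We show that the conclusion is reversed. The most B-robust loss has a jump in its second derivative at the origin. Small boosting steps can carry a fixed fraction of the inputs back and forth across this jump, and each crossing can multiply the influence of an outlier by a constant. A smooth loss allows the same amplification, but only about $\sqrt M$ times in $M$ steps. Every loss that is nearly optimal for one step must change its curvature quickly near the origin. This yields a trade-off between one-step and many-step robustness, which we determine with matching bounds.

Earlier work addresses related questions. Christmann and Steinwart (2004) and Li and Bradic (2018) studied influence functions of penalized risk minimizers, which do not involve the path of the algorithm. Kutin and Niyogi (2001) and Gao and Zhou (2010) proved stability guarantees for Adaboost. Long and Servedio (2010) showed that a constant rate of random label noise defeats a broad class of convex boosters. Their result does not rank these losses against one another.

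Our lower bound is closest in method to that of Attia and Koren (2021), who made accelerated gradient descent exponentially unstable by varying the Hessian along its path. We borrow that idea. Vansover-Hager, Schliserman, Schlisselberg, and Koren (2026) proved exponential sensitivity to initialization for mirror descent. In our problem the loss is prescribed, the hypotheses are binary, and the greedy rule chooses the path. We know of no earlier lower bound that separates boosting losses by the growth of their influence functions.

Section 2 defines the algorithm and its sensitivity. Section 3 states the upper bound, the lower bound, and the trade-off. Section 4 applies them to logistic and contamination models, and section 5 discusses their scope. The theorems are proved in the appendices.

## 2 Boosting Algorithms and Influence Functions

**2.1 Loss Functions and Models.** Fix $B>0$ and an odd, twice continuously differentiable function $\rho:\mathbb R\to\mathbb R$ with $\rho'>0$. Put

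$$\pi(z)=\frac1{1+e^{-2\rho(z)}},\qquad p=\pi(B)>\frac12 .$$

Some results use the following conditions.

- ($\rho$1) The functions $\rho'$ and $|\rho''|/\rho'$ are bounded.
- ($\rho$2) The function $\pi$ is not affine on $[-B/2,B/2]$.

**Definition 1 (Loss Functions).** *The class $\mathcal L$ consists of the strictly increasing convex functions $L$ that are strictly convex on the negative axis, continuously differentiable on $\mathbb R$, and twice continuously differentiable away from zero, and that satisfy*

$$L'(0)=1,\qquad L'(z)=e^{2\rho(z)}L'(-z). \tag{2.1}$$

Up to scaling, these are the losses that Kanamori et al. (2007) associate with the model $P(y|x)=\pi(yH(x))$. Their most B-robust loss $L_\rho\in\mathcal L$ is given by $L_\rho'=\min\{1,e^{2\rho}\}$.

**Definition 2 (Task).** *A task consists of a finite set $\mathcal X$, a probability $\mu$ on $\mathcal X$ with full support, a finite set $\mathcal H$ of hypotheses $\mathcal X\to\{1,-1\}$, and a true predictor $H_*\in\operatorname{span}\mathcal H$ with $|H_*|\le B$. Labels follow $P(y|x)=\pi(yH_*(x))$.*

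The risk of a predictor $F$ is $R_L(F)=\int\ell_x(F(x))\,\mu(dx)$, where

$$\ell_x(z)=P(1|x)L(-z)+P(-1|x)L(z).$$

**Lemma 1.** *For each $u>0$ there are positive constants $c_-(u)$ and $c_+(u)$, depending only on $\rho$, $B$, and $u$, such that*

$$c_-(u)\le\ell_x''(z)\le c_+(u)\qquad(0<|z|\le u)$$

*for every task and every $L\in\mathcal L$. Moreover, $e^{-2\rho(|z|)}\le L'(z)\le e^{2\rho(|z|)}$.*

**Proof.** For $z>0$ we have $L'(-z)\le1\le L'(z)$, so equation 2.1 gives the bounds on $L'$. Differentiating equation 2.1 gives

$$L''(z)+e^{2\rho(z)}L''(-z)=2\rho'(z)L'(z). \tag{2.2}$$

Both terms on the left are nonnegative. Hence $L''(z)+L''(-z)$ lies between $2\rho'(z)e^{-2\rho(z)}$ and $2\rho'(z)e^{2\rho(z)}$ for $z>0$. Finally, $1-p\le P(y|x)\le p$. ∎

In particular, $\ell_x$ is strictly convex. By equation 2.1, its minimum is at $H_*(x)$.

**2.2 Sensitivity of Many Steps.** The *edge* of a hypothesis $h$ at a predictor $F$ is $-\int\ell_x'(F)h\,d\mu$. Maximizing the edge is equivalent to minimizing the weighted error. Starting from $F_0=0$, step $m$ of boosting selects the hypothesis $h_m\in\mathcal H$ of largest edge at $F_{m-1}$ and sets

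$$F_m=F_{m-1}+\alpha_mh_m,\qquad \alpha_m=\arg\min_\alpha R_L(F_{m-1}+\alpha h_m).$$

This is the generic algorithm of Kanamori et al. (2007) with exact minimization. Names such as Madaboost refer below to this algorithm with the corresponding loss.

We call a task *regular* for $L$ and $M$ if, for $1\le m\le M$, the selected hypothesis is unique and $F_m$ has no zero. Let $F_{m,\varepsilon}$ be the predictor obtained when the distribution of $(x,y)$ is mixed with a point mass of weight $\varepsilon$ at an outlier $(\tilde x,\tilde y)\in\mathcal X\times\{1,-1\}$.

**Lemma 2.** *On a regular task, the influence function $\delta_m=\lim_{\varepsilon\downarrow0}(F_{m,\varepsilon}-F_m)/\varepsilon$ exists for $m\le M$. It is determined by $\delta_0=0$ and*

$$\delta_m=\delta_{m-1}+a_mh_m,\qquad \int\ell_x''(F_m)\,\delta_mh_m\,d\mu=r_m, \tag{2.3}$$

*where $a_m\in\mathbb R$ and $r_m=\tilde y\,h_m(\tilde x)L'(-\tilde yF_m(\tilde x))$.*

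**Proof.** We use induction on $m$. By continuity and uniqueness, $h_m$ is still selected for small $\varepsilon$. The contaminated risk is strictly convex along the search line, so the new coefficient is characterized by

$$(1-\varepsilon)\int\ell_x'(F_{m,\varepsilon})h_m\,d\mu=\varepsilon\,\tilde y\,h_m(\tilde x)L'(-\tilde yF_{m,\varepsilon}(\tilde x)).$$

Since $F_m$ has no zero and $\ell_x''>0$, the implicit function theorem applies. Differentiation at $\varepsilon=0$ gives equation 2.3. ∎

**Definition 3 ($M$-Step Sensitivity).** *Let $\Gamma_M(L)$ be the supremum of $\|\delta_M\|_{L^2(\mu)}$ over all regular tasks and all outliers.*

**2.3 Sensitivity of One Step.** For a single step taken from $H_*$, the same norm, maximized over outliers, is the gross error sensitivity. If $H_*$ has no zero, it equals

$$\gamma(L)=\frac{\max_xL'(|H_*(x)|)}{\int\ell_x''(H_*)\,d\mu}$$

(Kanamori et al., 2007, theorem 2). By equation 2.2,

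$$\ell_x''(H_*)=2\rho'(H_*)\,\pi(-|H_*|)\,L'(|H_*|).$$

Thus $\gamma(L)/\gamma(L_\rho)$ is the maximum of $L'(|H_*|)$ divided by a weighted mean of the same function. It lies in $[1,L'(B)]$. It approaches $L'(B)$ on two-point tasks with $H_*=B$ at a light point and $H_*$ near zero at a heavy point. We therefore define the *one-step excess* of $L$ by

$$s(L)=\sup_{\text{tasks}}\frac{\gamma(L)}{\gamma(L_\rho)}-1=L'(B)-1 .$$

## 3 Limits of Robust Loss Functions

**3.1 Upper Bounds.** The first theorem bounds the sensitivity in terms of how fast the curvature of the loss can change. It is proved in appendix A.

**Theorem 1.** *Under ($\rho$1), there is a constant $C$, depending only on $\rho$ and $B$, for which the following hold for all $M\ge1$.*

1. *$\log\Gamma_M(L_\rho)\le\rho(B)M+C\sqrt M$.*
2. *If $L\in\mathcal L$ has a positive second derivative on all of $\mathbb R$ and $\log L''$ is $\Lambda$-Lipschitz, then $\log\Gamma_M(L)\le C(1+\Lambda)\sqrt M$.*

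**3.2 Lower Bounds.** Let $\ell(z)=pL(-z)+(1-p)L(z)$ be the conditional risk at an input with $H_*=B$. Define

$$\operatorname{osc}(L,Z)=\sup\{|\ell''(z)-\ell''(z')|:\ 0<|z|,|z'|\le Z\}.$$

The next theorem is our main construction. It shows that greedy boosting can convert a variation of curvature into amplification.

**Theorem 2.** *For each $\Delta>0$ there are $c>0$ and $M_0$, depending only on $\rho$, $B$, and $\Delta$, with the following property. If $L\in\mathcal L$, $M\ge M_0$, $M^{-1/2}\le Z\le B/2$, and $\operatorname{osc}(L,Z)\ge\Delta$, then*

$$\log\Gamma_M(L)\ge c\,\frac{\sqrt M}{Z}.$$

*The bound is achieved on a regular task with at most $M/c$ hypotheses. On this task $|F_m|\le B$, and the edge of each selected hypothesis exceeds every other edge by at least $c/\sqrt M$.*

The mechanism is as follows. Equation 2.3 projects $\delta_{m-1}$ along $h_m$, orthogonally with respect to the current curvature. Suppose that two cells of equal mass have predictor values $z_1$ and $z_2$. Repeated projections can concentrate the influence on the cell of smaller curvature. The algorithm then exchanges the two predictor values, and the projections are repeated. One such round multiplies the influence by approximately

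$$\lambda=\frac{\ell''(z_1)+\ell''(z_2)}{2\sqrt{\ell''(z_1)\ell''(z_2)}}>1. \tag{3.1}$$

The available decrease in risk allows $M$ steps of size about $M^{-1/2}$. A round therefore takes about $Z\sqrt M$ steps, and there are about $\sqrt M/Z$ rounds. Appendix B builds a correctly specified task on which exact greedy boosting follows this schedule.

Because $|F_M|\le B$ on that task, the Kullback-Leibler divergence between the models fitted with and without the outlier is of order $\varepsilon^2\|\delta_M\|^2_{L^2(\mu)}$ as $\varepsilon\to0$. The lower bound thus also applies to the estimated conditional probabilities.

**3.3 The Trade-Off.** Combining the two theorems gives the best that any loss in $\mathcal L$ can do. The proof is given in appendix C.

**Theorem 3.** *Assume ($\rho$1) and ($\rho$2). For $0\le s\le\infty$, put*

$$\Phi(M,s)=\min\left\{M,\ \frac{\sqrt M}{\min\{s,1\}}\right\},\qquad\Phi(M,0)=M.$$

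*There are positive constants $c$, $C$, and $M_0$, depending only on $\rho$ and $B$, such that for all $M\ge M_0$ and all $s$,*

$$c\,\Phi(M,s)\ \le\inf_{L\in\mathcal L,\ s(L)\le s}\log\Gamma_M(L)\ \le\ C\,\Phi(M,s).$$

*The upper bound is achieved by $L_\rho$ if $s\le M^{-1/2}$, and otherwise by $L^{(t)}$ with $t=\min\{s,1\}$, where*

$$L^{(t)}(z)=\int_0^z\left(\frac{2}{1+e^{-2\rho(u)/t}}\right)^{t}du. \tag{3.2}$$

At $s=0$, the theorem says that every loss with optimal one-step sensitivity has $M$-step sensitivity at least $e^{cM}$. At $s=\infty$, it says that no loss in $\mathcal L$ has sensitivity below $e^{c\sqrt M}$, even if the loss is chosen with knowledge of $M$. Since $B$ is any fixed positive number, both effects occur even when the initial predictor is close to the true one.

## 4 Logistic and Contamination Models

In both examples below, $\pi$ is bounded, nonconstant, and real analytic on $\mathbb R$. Hence ($\rho$2) holds for every $B>0$.

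**Example 1.** The logistic model has $\rho(z)=z$, which satisfies ($\rho$1). The Adaboost loss $e^z$ and the Logitboost loss $\log(1+e^{2z})$ meet the second condition of theorem 1 with $\Lambda=1$ and $\Lambda=2$, respectively. The loss $L_\rho$ is that of Madaboost. The family 3.2 gives Logitboost at $t=1$ and tends to Madaboost as $t\to0$.

**Example 2.** For $0\le\eta<1$, the eta-boost loss $(1-\eta)e^z+\eta z$ has $\Lambda=1$. Its associated model describes mislabels near the decision boundary, and $L_\rho$ is the loss of robust eta-boost. Here

$$\rho'(z)=\frac{f(z)+f(-z)}2,\qquad f(z)=\frac{(1-\eta)e^z}{(1-\eta)e^z+\eta}.$$

Since $f'=f(1-f)$, we have $|\rho''|\le\rho'\le1$, so ($\rho$1) holds.

Theorem 1 and the lower bound in theorem 3 now give the following comparison.

**Corollary 1.** *For fixed $B>0$ and $0\le\eta<1$, the following orders hold as $M\to\infty$.*

| Loss function | One-step excess $s(L)$ | $\log\Gamma_M(L)$ |
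|---|---|---|
| Adaboost | $e^B-1$ | $\Theta(\sqrt M)$ |
| Logitboost | $\tanh B$ | $\Theta(\sqrt M)$ |
| Eta-boost | $(1-\eta)(e^B-1)$ | $\Theta(\sqrt M)$ |
| Madaboost | $0$ | $\Theta(M)$ |
| Robust eta-boost | $0$ | $\Theta(M)$ |

For instance, replacing Logitboost by Madaboost reduces the one-step sensitivity by a factor less than two. It raises the logarithm of the worst-case $M$-step sensitivity from order $\sqrt M$ to order $M$.

## 5 Conclusion

The most B-robust loss bounds the weight placed on an outlier at each step. Over many steps, the influence also depends on how later steps propagate earlier changes, and this is governed by the variation of curvature. Equation 2.1 ties the two properties together, so they cannot be optimized at the same time. Theorem 3 gives their trade-off up to constant factors in the exponent, and the smoothed losses 3.2 together with $L_\rho$ attain it.

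These are worst-case statements about infinitesimal contamination and exact line search. The hard task depends on $L$ and $M$, and the constant in the lower bound is small. The results do not conflict with the experiments on decision stumps by Kanamori et al. (2007). Whether the same orders occur for decision stumps, or with shrunken steps, remains open.

## Appendix A: Proof of Theorem 1

Constants $c$ and $C$ depend only on $\rho$ and $B$. We first bound the total step length through a lower bound on curvature, as Bartlett and Traskin (2007) do for Adaboost.

By lemma 1, $\ell_x(0)-\ell_x(H_*(x))\le C$, and for all $z$,

$$\ell_x(z)-\ell_x(H_*(x))\ge c_-(B+1)\,\bigl(|z-H_*(x)|-1\bigr).$$

Hence $R_L(F)\le R_L(0)$ implies $\int|F|\,d\mu\le C$. By Markov's inequality, there is a constant $u$ such that $\mu(|F|\le u)\ge1/2$ for every such $F$.

By convexity, this applies to every $F$ on the segment from $F_{m-1}$ to $F_m$. Along that segment, the second derivative of the risk is therefore at least $c_-(u)/2$, except at finitely many points. Step $m$ thus lowers the risk by at least $c\alpha_m^2$. Summing over $m$ and applying the Cauchy-Schwarz inequality, we obtain

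$$A:=\sum_{m\le M}|\alpha_m|\le C\sqrt M,\qquad C_m:=\int\ell_x''(F_m)\,d\mu\ge c .$$

In both parts of the theorem,

$$\ell_x''(z')\le\kappa\,e^{\Lambda|z-z'|}\,\ell_x''(z)\qquad(z,z'\ne0). \tag{A.1}$$

In part 2 this holds with $\kappa=1$; it is the form of curvature control used by Bach (2010). In part 1,

$$\ell_x''(z)=2P(\operatorname{sign}z\,|\,x)\,\rho'(z)\,e^{-2\rho(|z|)},$$

so it holds with $\kappa=e^{2\rho(B)}$ and $\Lambda=\sup(2\rho'+|\rho''|/\rho')$.

Put $\|f\|_m^2=\int\ell_x''(F_m)f^2\,d\mu$. By equation 2.3, $\delta_m$ is an orthogonal projection of $\delta_{m-1}$ for this norm, plus $r_mh_m/C_m$. Lemma 1 and ($\rho$1) give $|r_m|\le e^{2\rho(A)}\le e^{CA}$. Therefore

$$\|\delta_m\|_m\le\sqrt\kappa\,e^{\Lambda|\alpha_m|/2}\,\|\delta_{m-1}\|_{m-1}+Ce^{CA},$$

where the first term is absent for $m=1$. Iteration yields $\|\delta_M\|_M\le CM\kappa^{M/2}e^{(C+\Lambda/2)A}$. Finally, inequality A.1 gives $\ell_x''(F_M)\ge c_-(1)\kappa^{-1}e^{-\Lambda(A+1)}$. Hence

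$$\log\|\delta_M\|_{L^2(\mu)}\le\frac M2\log\kappa+C(1+\Lambda)\sqrt M,$$

which proves both parts. ∎

## Appendix B: Proof of Theorem 2

We first define a sequence of hypotheses and coefficients. Propositions 1 and 2 show that boosting follows it. Propositions 3 and 4 show that it amplifies the influence of an outlier.

We take $H_*\equiv B$, so that $\ell_x=\ell$, and write $c_\pm=c_\pm(B)$. Constants in $O(\cdot)$ depend only on $\rho$ and $B$. A parameter $\theta>0$ is taken sufficiently small in terms of $\rho$, $B$, and $\Delta$. Then $M_0$ is taken sufficiently large in terms of these and $\theta$.

**B.1 Parameters.** Choose nonzero $u,u'\in[-Z,Z]$ with $|\ell''(u)-\ell''(u')|\ge2\Delta/3$. Choose $z_1\in[-Z,Z]$ at distance more than $Z/4$ from both, and not a rational multiple of either. One of $u,u'$, which we call $z_2$, satisfies $|\ell''(z_1)-\ell''(z_2)|\ge\Delta/3$. The factor in equation 3.1 then obeys

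$$\lambda=O(1),\qquad\lambda\ge\lambda_0:=1+\frac{\Delta^2}{72c_+^2}.$$

Set

$$n=\lceil\sqrt M\rceil,\qquad K=\left\lceil\frac{Z\sqrt M}{\theta^3}\right\rceil,\qquad\alpha=\frac{|z_1-z_2|}{2K},$$

$$b=\frac{\theta^2}{n+1},\qquad w=\frac{\theta^2}K,\qquad T=\left\lceil\frac1{w\sqrt\theta}\right\rceil.$$

Since $Z\sqrt M\ge1$, these choices give

$$\frac{\theta^3}{16\sqrt M}\le\alpha\le\frac{\theta^3}{\sqrt M},\qquad wZ\le8\theta^2\alpha,\qquad b\ge\frac{\alpha}{3\theta}. \tag{B.1}$$

Choose $\alpha_1\in[4c_+\alpha/c_-,\ 4c_+\alpha/c_-+2\alpha)$ with $z_1-\alpha_1\in2\alpha\mathbb Z$. Then $z_2-\alpha_1\in2\alpha\mathbb Z$ as well, and $\alpha_1/\alpha$ is irrational. Put $\alpha_m=\alpha$ for $m\ge2$.

**B.2 Construction.** We define $h_1,\dots,h_{2n^2+1}$ and put $F_m=\sum_{k\le m}\alpha_kh_k$. Steps $2j$ and $2j+1$ form *pair* $j$. The input space is a disjoint union of the following regions.

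| Region | Mass | Purpose |
|---|---|---|
| Link region | $\theta$ | Forces the order of the pairs |
| Drive cells $D_0,\dots,D_n$ | $b$ each | Make each line search exact |
| Work cells $W_1,W_2,W_1',W_2'$ | $w$ each | Amplify the influence |
| Main region | The remainder, $1-O(\theta)$ | Forces the order within a pair |

Each region is a finite product probability space whose coordinates are independent signs. Points of probability zero are discarded. Every region carries fair signs $\xi_0,\dots,\xi_{n^2}$, and the *default rule* is

$$h_1=\xi_0,\qquad h_{2j}=\xi_j,\qquad h_{2j+1}=-\xi_j .$$

The main region always follows this rule. The other regions depart from it as follows.

*Link region.* With further fair signs $\zeta_0,\dots,\zeta_{n^2}$, put $h_{2j}=-\zeta_{j-1}$ and $h_{2j+1}=\zeta_j$. Thus $F_{2j}=F_2$ and $F_{2j+1}=F_2+\alpha\zeta_j$ there.

*Drive cells.* Cell $D_0$ is *active* at step 1. For $i\ge1$, cell $D_i$ is active during pairs $(i-1)n+1,\dots,in$. On the cell that is active at step $k$, the hypothesis $h_k$ is a fresh sign with mean $\beta_k\in[-1/2,1/2]$. These means are chosen in proposition 1.

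*Work cells.* Put $h_1=1$ on $W_i$ and $h_1=-1$ on $W_i'$. After each pair, the predictor will be constant on $W_i$, and we call this constant the *position* of $W_i$. The predictor on $W_i'$ will be its negative. The pairs are grouped into *rounds*. A round consists of transport pairs followed by $T$ damping pairs, and the last round may be incomplete.

- In a *transport pair*, $W_i$ either moves or rests. If it moves, both hypotheses equal the same constant sign on $W_i$ and the opposite sign on $W_i'$. If it rests, $W_i$ and $W_i'$ follow the default rule. In round 1, $O(K)$ transport pairs bring $W_i$ to position $z_i$. In each later round, $K$ transport pairs exchange the two positions.
- In a *damping pair*, $W_i'$ follows the default rule. On $W_i$ we put $h_{2j}=-h_{2j+1}=\sigma\omega_j$. Here $\sigma$ is a fair sign shared by all rounds, and $\omega_j$ is a fresh sign with mean

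$$t_i=\sqrt{c_-/\ell''(\text{position of }W_i)}\in\left[\sqrt{c_-/c_+},\,1\right].$$

We have $|F_m|=O(\alpha)$ on the main and link regions, $|F_m|=O(n\alpha)=O(\theta^3)$ on the drive cells, and $|F_m|\le2Z$ on the work cells. Hence $|F_m|\le B$ everywhere. For $m\ge1$, all values of $F_m$ lie in $\pm\alpha_1+\alpha\mathbb Z$, so none is zero.

**B.3 The Run of the Algorithm.** Put $I(m,k)=\int\ell'(F_m)h_k\,d\mu$. We use the following estimate twice:

$$\text{the work cells and the drive cells inactive at step }k\text{ contribute }O(\theta^2\alpha)\text{ to }I(m,k). \tag{B.2}$$

Indeed, $h_k$ has mean zero on the union of the work cells, where $\ell'(F_m)=\ell'(0)+O(Z)$. These cells contribute $O(wZ)=O(\theta^2\alpha)$. On an inactive drive cell, $h_k=\pm\xi_j$ for some $j$, and flipping $\xi_j$ changes $F_m$ by $O(\alpha)$. Each such cell contributes $O(b\alpha)$.

**Proposition 1.** *The means $\beta_k$ can be chosen so that $I(k,k)=0$ for every $k$.*

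**Proof.** The quantity $I(k,k)$ depends only on $\beta_1,\dots,\beta_k$ and is continuous in $\beta_k$. On the main and link regions, $h_k$ has mean zero and $F_k=O(\alpha)$, so they contribute $O(\alpha)$. On the active cell $D$, the sign $h_k$ is independent of $F_{k-1}$. With estimate B.2, this gives

$$I(k,k)=b\,\beta_k\,\mathbb E[\ell'(F_{k-1})\mid D]+O(\alpha).$$

Since $\ell'(B)=0$ and $|F_{k-1}|\le B/2$ on $D$, the conditional mean is at most $-c_-B/2$. As $b\ge\alpha/(3\theta)$, the expression has opposite signs at $\beta_k=\pm1/2$. We choose a zero successively for each $k$. ∎

Thus $\alpha_k$ is the exact line search coefficient for $h_k$. Also, the edge of $h_k$ at $F_m$ equals

$$J(m,k)=\int\bigl(\ell'(F_k)-\ell'(F_m)\bigr)h_k\,d\mu .$$

**Proposition 2.** *For $0\le m\le2n^2$ and $k\ne m+1$,*

$$J(m,m+1)\ge|J(m,k)|+c_-\theta\alpha/2 .$$

**Proof.** Let $J^\circ$ be the contribution of the main and link regions to $J$. The drive cell active at step $k$ contributes $O(bn\alpha)=O(\theta^2\alpha)$. With estimate B.2, we get $J=J^\circ+O(\theta^2\alpha)$. It suffices to prove the inequality for $J^\circ$ with gap $c_-\theta\alpha$.

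At the points used below, both $\ell'(z+\alpha)-\ell'(z)$ and $\ell'(z)-\ell'(z-\alpha)$ lie in $[c_-\alpha,c_+\alpha]$. Let $\varphi(z)$ be their average. Half their difference satisfies

$$\left|\frac{\ell'(z+\alpha)+\ell'(z-\alpha)}2-\ell'(z)\right|\le\varphi(z)-c_-\alpha. \tag{B.3}$$

Put $e_0=\int_{\rm main}\varphi(F_1)\,d\mu$ and $e_1=\int_{\rm link}\varphi(F_2)\,d\mu$. For small $\theta$, we have $c_-\theta\alpha\le e_1\le e_0\le c_+\alpha$.

For $k\ge3$, averaging over the sign that defines $h_k$ in each region gives

$$J^\circ(m,k)=\begin{cases}e_0+e_1,&m=k-1,\\0,&m=k,\\e_0,&\text{other }m,\ k\text{ even},\\e_1,&\text{other }m,\ k\text{ odd}.\end{cases}$$

For $k=2$, we have

$$e_0+c_-\theta\alpha\le J^\circ(1,2)=J^\circ(0,2)\le c_+\alpha .$$

When $m\ge2$, the main region contributes $0$ or $e_0$ to $J^\circ(m,2)$. The link region contributes $0$ for even $m$. For odd $m$, inequality B.3 bounds its contribution in absolute value by $e_1-c_-\theta\alpha$. Hence $|J^\circ(m,2)|\le e_0+e_1-c_-\theta\alpha$ for $m\ge2$.

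For $k=1$, we have $J^\circ(0,1)\ge c_-\alpha_1/2\ge2c_+\alpha$ and $J^\circ(1,1)=0$. When $m\ge2$, we apply inequality B.3 on the main region and $|F_m-F_1|\le2\alpha$ on the link region. This gives

$$|J^\circ(m,1)|\le e_0-c_-\alpha/2+2c_+\theta\alpha\le e_0 .$$

Comparing these values for $m=0$, $m=1$, and $m\ge2$ gives the required gap. ∎

It remains to place $H_*$ in the span of the hypotheses. Replace the input space by its product with the cyclic group $\mathbb Z_\nu$ under the uniform law, where $\nu$ is odd. Take a sign function on $\mathbb Z_\nu$ whose values sum to one, and let $g_1,\dots,g_\nu$ be its cyclic shifts. Then $B\sum_ig_i\equiv B=H_*$.

The edge of $g_i$ at any $F_m$ is $O(1/\nu)$, whereas

$$J(m,m+1)=\int|\ell'(F_{m+1})-\ell'(F_m)|\,d\mu\ge c_-\alpha .$$

We choose $\nu=O(1/\alpha)$ so that every $g_i$ has absolute edge at most $c_-\alpha/2$. Let $\mathcal H=\{\pm h_k\}\cup\{\pm g_i\}$.

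This defines a regular task on which boosting produces $F_1,F_2,\dots$. By equation B.1, it has the size and the edge gap stated in the theorem.

**B.4 Growth of the Influence.** A round has $O(\theta^{-5/2}K)$ steps, and $K=O(\theta^{-3}\sqrt M)$. For large $M$, many rounds are therefore completed by step $M$.

Let $j_*\ge2$ be the last pair of round 1. Take two points of the main region that differ only in $\xi_{j_*}$, and consider each as an outlier with label 1. From now on, $\delta_m$, $a_m$, and $r_m$ denote the *differences* between the quantities for these two outliers. By linearity they satisfy equation 2.3.

We have $r_m=0$ outside pair $j_*$, so $a_m=0$ for $m<2j_*$. By lemma 1, $r_{2j_*}=O(1)$, and $|r_{2j_*+1}|=2L'(\pm\alpha_1)$ is bounded above and below by positive constants.

For $m$ in pair $j$, put

$$C_m=\int\ell''(F_m)\,d\mu\in[c_-,c_+],\qquad P_m=\int_{\rm work}\ell''(F_m)\,h_m\,\delta_{2j-1}\,d\mu .$$

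Define remainders $E_m$ by writing equation 2.3 as

$$\begin{aligned}C_{2j}\,a_{2j}&=r_{2j}-P_{2j}-E_{2j},\\ C_{2j+1}(a_{2j+1}-a_{2j})&=r_{2j+1}-P_{2j+1}-E_{2j+1}.\end{aligned} \tag{B.4}$$

**Proposition 3.** *If a round ends at step $m'$, the sum of $|E_m|$ over that round is $O(\theta)\sum_{k\le m'}|a_k|$.*

**Proof.** Let $Q(m,k)$ be the integral of $\ell''(F_m)h_mh_k$ outside the work cells. For $m$ in pair $j$, the remainder $E_m$ is $\sum_{4\le k<2j}Q(m,k)a_k$, with the additional term

$$a_{2j}\int\ell''(F_{2j+1})(1+h_{2j}h_{2j+1})\,d\mu$$

when $m=2j+1$. The last integrand vanishes on the main region, so this term is $O(\theta|a_{2j}|)$. It remains to show that, for fixed $k\ge4$, the sum of $|Q(m,k)|$ over the steps $m$ of one round that lie in later pairs is $O(\theta)$.

Where step $k$ follows the default rule, $h_k$ is a fair sign independent of $(F_m,h_m)$. Such a region contributes zero. The same holds on the link region unless $k=2j-1$ and $m=2j$. That single case contributes $O(\theta)$.

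Consider the drive cell active at step $k$. The at most $2n$ steps during which it remains active contribute $O(nb)=O(\theta^2)$ in total. Afterward it follows the default rule. Step $m=2j+1$ then contributes zero, and step $m=2j$ contributes

$$\frac b2\,\mathbb E\Bigl[h_k\bigl(\ell''(F_{2j-1}+\alpha)-\ell''(F_{2j-1}-\alpha)\bigr)\Bigr], \tag{B.5}$$

where the expectation is conditional on the cell.

Given $\xi_0$ and $h_k$, the value $F_{2j-1}$ is a constant plus $\alpha X$. Here $X$ is a sum of $2n-1$ independent signs with means in $[-1/2,1/2]$. Each such sign can be generated by using a fair sign with probability $1/2$ and a sign of twice the mean otherwise.

Let $f$ be the number of fair signs used. A sum of $f$ fair signs is unimodal on its lattice, and its largest probability is at most $(f+1)^{-1/2}$. Since $f$ is binomial with parameters $2n-1$ and $1/2$, we have $\mathbb E(f+1)^{-1}\le1/n$. Therefore

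$$\sum_u|\Pr(X=u)-\Pr(X=u+2)|\le2\,\mathbb E(f+1)^{-1/2}\le\frac2{\sqrt n}.$$

As $\ell''\le c_+$, expression B.5 is $O(b/\sqrt n)$. Its sum over one round is $O(\theta^{-7/2}/\sqrt n)$, which is at most $\theta$ for $M\ge M_0$. ∎

At any step $m$, let $d_i=\mathbb E[\sigma\delta_m\mid W_i]$. Using the values $t_1,t_2$ of the current round, define

$$U=\frac{d_1}{t_1}-\frac{d_2}{t_2},\qquad V=\frac{d_1}{t_1}+\frac{d_2}{t_2}.$$

Transport steps leave $(d_1,d_2)$ unchanged. Each step of a damping pair changes it by a multiple of $(t_1,t_2)$. Hence $U$ is constant throughout a round.

**Proposition 4.** *In round $R\ge2$, we have $|U|\ge c_0\lambda_0^{(R-2)/2}$, where $c_0>0$ depends only on $\rho$, $B$, and $\Delta$.*

**Proof.** At any time, let $A$ be the sum of $|a_k|$ over all steps so far. Let $S$ be the same sum restricted to transport steps.

*The terms $P_m$.* On a work cell, $(F_m,h_m)$ depends only on $\sigma$ and the fresh sign of the current pair $j$. In $P_m$ we may thus replace $\delta_{2j-1}$ by its conditional mean. On $W_i$, given $\sigma$, this is $\bar d_i+\sigma d_i$, and on $W_i'$ it is $-\bar d_i$, where $|\bar d_i|\le S$.

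In a transport pair, $(F_m,h_m)$ does not depend on $\sigma$, so

$$P_m=O(wS). \tag{B.6}$$

In a damping pair, $F_{2j+1}$ is constant on each work cell and $h_{2j+1}$ has mean zero there. By the definition of $t_i$,

$$P_{2j}=O\bigl(w(S+|U|+|V|)\bigr),\qquad P_{2j+1}=-wc_-V, \tag{B.7}$$

where $S$, $U$, and $V$ are evaluated before the pair. The pair adds $2(a_{2j}-a_{2j+1})$ to $V$. By equation B.4, its effect is

$$V\longmapsto\left(1-\frac{2wc_-}{C_{2j+1}}\right)V+\frac{2(E_{2j+1}-r_{2j+1})}{C_{2j+1}}. \tag{B.8}$$

The multiplier lies in $[0,\,1-2wc_-/c_+]$.

*One round.* Let $U,V,S,A$ be the values at the end of a round, and let primes denote the values at the end of the next one. In the latter round, $r_m=0$.

Exchanging $t_1$ and $t_2$ multiplies $d_1/t_1$ by $q=t_1/t_2$ and divides $d_2/t_2$ by $q$. Since $(q+1/q)/2=\lambda$,

$$U'=\lambda U\pm\sqrt{\lambda^2-1}\,V. \tag{B.9}$$

Put $Y=|U|+|V|+S$. At the start of the new round, the value of $V$ is $O(Y)$. By equation B.8 and proposition 3, it is $O(Y+\theta A')$ after every damping pair. Since $wT\ge\theta^{-1/2}$, the product of the $T$ multipliers is at most $\theta$. Hence

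$$|V'|=O(\theta Y+\theta A').$$

Next we bound $|a_{2j}|+|a_{2j+1}|$ by equation B.4 and sum over the transport pairs. Estimate B.6, proposition 3, $wK=\theta^2$, and $S'\le A'$ give

$$S'\le S+O(\theta A').$$

Summing also over the damping pairs, with estimate B.7 and $wT\le2\theta^{-1/2}$, gives

$$A'\le A+O\bigl(\theta^{-1/2}Y+\theta^{1/2}A'\bigr).$$

Therefore $A'\le(1+O(\theta^{1/2}))A+O(\theta^{-1/2}Y)$.

Put $N=S+\theta^{3/4}A$. The last three estimates imply

$$|V'|\le\tau\,(|U|+|V|+N),\qquad N'\le N+\tau\,(|U|+|V|+N), \tag{B.10}$$

where $\tau$ is $\theta^{1/4}$ times a constant depending only on $\rho$ and $B$.

*Induction.* We show that, from round 2 on, each round ends with

$$|V|\le\sqrt\tau\,|U|,\qquad N\le|U|. \tag{B.11}$$

At the end of round 1, we have $U=S=0$ and $A=O(1)$. By equation B.8 and $E_{2j_*+1}=O(\theta)$, the value $|V|$ is bounded above and below by positive constants independent of $\theta$. Equation B.9 then gives $|U|\ge c_0$ in round 2, with $c_0$ independent of $\theta$. By inequality B.10, $|V|$ and $N$ are $O(\tau)$ at the end of that round. Thus condition B.11 holds there for small $\theta$.

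Now suppose that condition B.11 holds at the end of some round. Take $\theta$ so small that

$$\lambda_0(1-\sqrt\tau)\ge\sqrt{\lambda_0}\ge1+3\tau,\qquad3\tau\le\sqrt\tau .$$

Equation B.9 gives $|U'|\ge\lambda(1-\sqrt\tau)|U|\ge\sqrt{\lambda_0}\,|U|$. Since $|U|+|V|+N\le3|U|$, inequality B.10 gives

$$|V'|\le3\tau|U|\le\sqrt\tau\,|U'|,\qquad N'\le(1+3\tau)|U|\le|U'|.$$

So condition B.11 persists, and $|U|$ grows by a factor of at least $\sqrt{\lambda_0}$ per round. ∎

To finish the proof of theorem 2, we allow the constant $c>0$ to depend on $\theta$. Step $M$ lies in a round $R\ge c\sqrt M/Z$, and $w\ge c/\sqrt M$. By Jensen's inequality and proposition 4,

$$\|\delta_M\|_{L^2(\mu)}^2\ge w(d_1^2+d_2^2)\ge\frac{wc_-}{2c_+}\,U^2\ge\frac{c\,\lambda_0^{R}}{\sqrt M}.$$

The influence function of one of the two outliers has norm at least $\|\delta_M\|_{L^2(\mu)}/2$. Since $\sqrt M/Z\ge2\sqrt M/B$, the polynomial factor is absorbed for $M\ge M_0$. ∎

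## Appendix C: Proof of Theorem 3

*Upper bound.* The loss $L_\rho$ has zero excess, and theorem 1 gives $\log\Gamma_M(L_\rho)\le CM$.

For $0<t\le1$, let $L=L^{(t)}$. Direct substitution verifies equation 2.1, and

$$L''=\frac{2\rho'L'}{1+e^{2\rho/t}}>0,\qquad|(\log L'')'|\le\frac{|\rho''|}{\rho'}+2\rho'+\frac{2\rho'}t\le\frac Ct .$$

Hence $L\in\mathcal L$, and theorem 1 gives $\log\Gamma_M(L)\le C\sqrt M/t$. Also $s(L)\le2^t-1\le t$.

*Lower bound.* Let $L\in\mathcal L$ satisfy $s(L)\le s$. Put $g=2p-1>0$ and $v(z)=L'(z)+L'(-z)$. Equation 2.1 gives $\ell'(z)=v(z)(\pi(z)-p)$. Thus $\ell'(0)=-g$, and

$$\ell'(z)+\ell'(-z)=-g\,v(z),\qquad\ell'(z)-\ell'(-z)=v(z)\,(2\pi(z)-1). \tag{C.1}$$

Define

$$\kappa_0=\inf_{0<z\le B}\frac{1-e^{-2\rho(z)}}z>0,\qquad s_0=\min\{1,\kappa_0B/8\}.$$

Suppose first that $s\le s_0$. Take $Z=\max\{4s/\kappa_0,\ M^{-1/2}\}$, which is at most $B/2$ for large $M$. Since $L'(Z)\le1+s$,

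$$v(Z)=L'(Z)\bigl(1+e^{-2\rho(Z)}\bigr)\le2+2s-\kappa_0Z\le2-\kappa_0Z/2 .$$

By equation C.1,

$$\int_0^Z\bigl(\ell''(z)-\ell''(-z)\bigr)dz=g\,(2-v(Z))\ge g\kappa_0Z/2 .$$

Therefore $\operatorname{osc}(L,Z)\ge g\kappa_0/2$, and theorem 2 gives $\log\Gamma_M(L)\ge c\,\Phi(M,s)$.

Now suppose that $s>s_0$, so that $\Phi(M,s)\le\sqrt M/s_0$. Put $\Delta=\operatorname{osc}(L,B/2)$ and $k=\ell''(B/2)$. For $|z|\le B/2$, we have $|\ell'(z)+g-kz|\le\Delta B/2$. Equation C.1 then gives

$$|v(z)-2|\le\Delta B/g,\qquad|v(z)(2\pi(z)-1)-2kz|\le\Delta B .$$

Consequently,

$$\sup_{|z|\le B/2}\left|\pi(z)-\frac{1+kz}2\right|\le\frac{\Delta B}4\left(1+\frac1g\right).$$

By ($\rho$2), $\pi$ has positive uniform distance from the affine functions on this interval. Hence $\Delta$ is bounded below by a positive constant depending only on $\rho$ and $B$. Theorem 2 with $Z=B/2$ gives $\log\Gamma_M(L)\ge c\sqrt M$, which completes the proof. ∎
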